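# Limits of Greedy and 2-Matching Algorithms for the Maximum Traveling Salesman Problem with Submodular Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far one can improve the guarantees of Jawaid and Smith for finding a maximum tour under a monotone submodular reward of curvature $\kappa$. Both of their analyses are shown to be tight for every $\kappa$, when ties and the reconnection of subtours are resolved in the worst way. Among greedy rules that tell edges apart only by their past and present marginal rewards, the best factor on undirected graphs is exactly $\frac{3-\kappa}{6}$, even with random tie-breaking. We then consider arbitrary algorithms under the independence system curvature $\kappa_I$, which is measured on feasible sets only. For 2-matchings, the factor $1-\kappa_I$ of the linear relaxation can be raised to $1-\frac56\kappa_I-\epsilon$. However, for each $0<\kappa_I<\frac12$ there is a $\delta>0$ such that the factor $1-(\frac12+\delta)\kappa_I$ requires exponentially many oracle calls, both for 2-matchings and for tours. The factor $1-\frac12\kappa_I$ is attainable on every matroid, so in this range both problems are strictly harder than optimizing over a matroid.

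## I. Introduction

The max-TSP asks for a Hamiltonian cycle of largest reward in a complete graph. For linear rewards, a greedy algorithm gives a $\frac12$ approximation and a 2-matching heuristic gives $\frac23$ [1]. A more involved algorithm gives $\frac45$ [2].

Motivated by mobile sensing, Jawaid and Smith [3] extend the first two algorithms to submodular rewards of curvature $\kappa$. They obtain the factors $\frac1{2+\kappa}$ and $\frac23\max\{\frac1{2+\kappa},1-\kappa\}$, and ask whether these are tight. They also introduce the *independence system curvature* $\kappa_I\le\kappa$, which ignores infeasible sets, and show that a linear relaxation approximates the best 2-matching within $1-\kappa_I$.

Curvature is well understood for matroids. Tight bounds for the greedy algorithm appear in [4]. The optimal factor with polynomially many oracle calls is $1-\kappa/e$ [5], and it is $(1-e^{-\kappa})/\kappa$ if curvature is measured with respect to the optimum [6]. These two hardness thresholds both exceed $1-\kappa/2$. The parameter $\kappa_I$ is studied for matroids in [7], under the name partial curvature. For matchings and 2-matchings, local search gives $\frac12-\epsilon$ with no assumption on curvature [8], [9]. Its analysis passes through the union of two solutions, a set on which $\kappa_I$ gives no information.

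*Contributions:* We prove three groups of results.

1. Both guarantees of [3] are tight for every $\kappa\in[0,1]$, already for weighted coverage functions, under the worst resolution of the choices that the algorithms leave open.
2. Adding a multiple of an edge's singleton reward to its marginal reward improves the greedy factor to $\frac{3-\kappa_I}{6}$. No rule that distinguishes edges only by their marginal rewards beats $\frac{3-\kappa}{6}$, whether ties are broken by input order or at random.
3. For 2-matchings, local search attains $1-\frac56\kappa_I-\epsilon$. For $0<\kappa_I<\frac12$, no algorithm with subexponentially many oracle calls attains $1-(\frac12+\delta)\kappa_I$ on 2-matchings or on tours, for some $\delta>0$.

The last statement is our main lower bound. It needs no complexity assumption, and it allows oracle calls on infeasible sets. The constant $\delta$ is small, and we do not close the gap between $\frac12+\delta$ and $\frac56$.

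*Organization:* Sections II and III give the definitions and the algorithms of [3]. Section IV treats greedy strategies, and Section V treats 2-matchings. Section VI proves the oracle lower bound. Section VII covers directed graphs.

## II. Preliminaries

### A. Independence systems

An independence system $(E,\mathcal F)$ is a family of sets closed under taking subsets. Its maximal sets are its *bases*. We write $A+e$ for $A\cup\{e\}$, and call $e\notin A$ *feasible* for $A$ if $A+e\in\mathcal F$.

The system is *$p$-extendible* if, whenever $A\subseteq B\in\mathcal F$ and $e$ is feasible for $A$, there is a set $C\subseteq B\setminus A$ with $|C|\le p$ and $(B\setminus C)+e\in\mathcal F$. Matroids are 1-extendible, and the subsets of directed tours form a 3-extendible system [10].

### B. Submodularity and curvature

A *reward* is a monotone submodular function $w:2^E\to\mathbb R_{\ge0}$ with $w(\emptyset)=0$, given by a value oracle. Let $\Delta_A(e)=w(A+e)-w(A)$. The *linear relaxation* $\tilde w(A)=\sum_{e\in A}w(e)$ satisfies $\tilde w\ge w$.

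The reward has *curvature at most $\kappa$* if
$$\Delta_A(e)\ge(1-\kappa)\,w(e)\tag{1}$$
for all $A$ and all $e\notin A$. We write $\kappa_I\le\kappa$ if (1) holds whenever $e$ is feasible for $A$. Algorithms are given $\kappa$, and throughout we put $\lambda=1-\kappa$.

In a *coverage* reward, each edge covers some weighted atoms, and $w(A)$ is the total weight covered by $A$. An atom is *private* if only one edge covers it. If private atoms make up at least a $\lambda$ fraction of every $w(e)$, then the curvature is at most $\kappa$.

### C. Concentration

We use the following form of Azuma's inequality for permutations, which goes back to Maurey [11].

**Lemma II.1.** *Suppose that a function of a uniformly random permutation of $n$ symbols changes by at most $C$ under any transposition. Then it exceeds its mean by $t$ or more with probability at most $\exp(-t^2/(2C^2n))$.*

## III. Problem Formulation

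Let $G=(V,E)$ be a complete graph on $n$ vertices, undirected until Section VII. A *2-matching* is an edge set of maximum degree at most two. The *tour system* consists of the subsets of tours. In each of these systems we seek an independent set of maximum reward, whose value we denote by OPT.

The two algorithms of [3] are as follows.

- **GreedyTour** repeatedly adds the feasible edge of largest marginal reward.
- **MatchingTour** computes a greedy 2-matching $M_1$ and a 2-matching $M_2$ that maximizes $\tilde w$. It takes the one with the larger reward and deletes one edge from each subtour, keeping at least $\frac23$ of the reward. It then connects the resulting paths arbitrarily.

In our examples, edges that are not mentioned never contribute to the reward. A *pendant* edge at a vertex joins it to a new vertex.

## IV. Greedy Strategies

### A. A tight example

The following coverage reward is used several times. Like the matroid examples of [4], it has geometrically decreasing weights.

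Fix positive integers $p,N,L$ and a number $\sigma\in[1,2]$. For $j=0,\dots,L$, *level* $j$ consists of a set $B_j$ of $N4^j$ edges and a set $O_j$ of $pN4^j$ edges. The atoms are these.

- Each edge of $O_j$ has a private atom of weight $4^{-j}$.
- For $j\ge1$, each pair in $B_{j-1}\times O_j$ shares an atom. These atoms have equal weights, which sum to $\kappa N$.
- Each edge of $B_j$ has a private atom that brings its reward up to $\sigma4^{-j}$.

An edge of $B_j$ has shared weight at most $\kappa4^{-j}$, and an edge of $O_j$ has shared weight at most $\kappa4^{-j}/p$. So the curvature is at most $\kappa$. Put $B=\bigcup_jB_j$ and $O=\bigcup_jO_j$. The reward is linear on $B$, and
$$w(B)=\sigma N(L+1),\qquad w(O)\ge(p+\kappa)NL.\tag2$$

Suppose that $B_0,\dots,B_{j-1}$ have been chosen, but no edge of $O$. Then each remaining edge of $B_j$ has marginal reward $\sigma4^{-j}$. Each edge of $O_j$ has marginal reward $4^{-j}$, and the edges of later levels have less.

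**Theorem IV.1.** *For every $\kappa\in[0,1]$, the worst-case factor of GreedyTour, over coverage rewards of curvature at most $\kappa$ and all ways of breaking ties, is $\frac1{2+\kappa}$.*

*Proof.* The guarantee is proved in [3]. For the example take $p=2$ and $N=\sigma=1$. Form a path that starts with one extra edge, having a private atom of weight 1, and continues with $B_0,\dots,B_L$. Each edge of $B_j$ shares a vertex with its predecessor. Attach two pendant edges of $O_j$ at that vertex.

The set $O$ consists of disjoint paths, so it extends to a tour. GreedyTour can choose the long path in order, because completing $B_j$ makes every edge of $O_j$ infeasible. It earns $L+2$, while $\mathrm{OPT}\ge(2+\kappa)L$ by (2). Let $L\to\infty$. ∎

### B. A scaled greedy algorithm

The analysis in [3] evaluates the union of two tours. To work with $\kappa_I$, we instead pass from one tour to the other through independent sets.

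Say that a system has *ordered $p$-exchanges* if the following holds for any two bases $O$ and $S=\{s_1,\dots,s_m\}$, with $S$ listed in any order. Writing $S_i=\{s_1,\dots,s_i\}$, there are sets $O=Y_0\supseteq Y_1\supseteq\dots\supseteq Y_m=\emptyset$ such that
$$S_i\cap Y_i=\emptyset,\qquad S_i\cup Y_i\in\mathcal F,\qquad|Y_{i-1}\setminus Y_i|\le p.$$

**Lemma IV.2.** *A $p$-extendible system has ordered $p$-exchanges. The undirected tour system has ordered 2-exchanges.*

*Proof.* In a $p$-extendible system, if $s_i\in Y_{i-1}$, delete it to obtain $Y_i$. Otherwise delete the set $C$ supplied by the definition. Since $S$ is a basis, $Y_m=\emptyset$.

For tours, orient $O$ cyclically. Let $Y_i$ consist of the edges $u\to v$ of $O$ with $\deg_{S_i}(u)\le1$ and $\deg_{S_i}(v)=0$. Each step raises two degrees by one, and each such rise removes at most one edge. Clearly $S_i\cap Y_i=\emptyset$, the degrees in $S_i\cup Y_i$ are at most two, and $Y_m=\emptyset$.

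Suppose that a cycle of $S_i\cup Y_i$ uses an edge $u\to v$ of $Y_i$. No edge of $S_i$ meets $v$, so the cycle continues with the next edge of $O$, and that edge is in $Y_i$. Repeating this shows that the cycle is all of $O$. Hence $S_i\cup Y_i$ has no subtour. ∎

**ScaledGreedy** repeatedly adds the feasible element that maximizes $\Delta_S(e)+\frac\lambda p\,w(e)$. Splitting off the linear part $\lambda\tilde w$ comes from [5], and rescaling a linear term inside a greedy algorithm is used in [12].

**Theorem IV.3.** *If the system has ordered $p$-exchanges and $\kappa_I\le\kappa$, then ScaledGreedy is a $\frac{p+1-\kappa}{p(p+1)}$ approximation. In particular, it gives $1-\frac\kappa2$ on matroids, and $\frac{3-\kappa}6$ on tours with $O(n^3)$ oracle calls.*

*Proof.* Let $O$ be an optimal basis, list the output $S$ in the order chosen, and put $R_i=Y_{i-1}\setminus Y_i$. Deleting $R_i$ and then adding $s_i$ gives, by submodularity and (1),
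$$w(S_i\cup Y_i)\ge w(S_{i-1}\cup Y_{i-1})-\sum_{o\in R_i}\Delta_{S_{i-1}}(o)+\lambda w(s_i).$$
The at most $p$ elements of $R_i$ were feasible at step $i$. Therefore
$$\sum_{o\in R_i}\Delta_{S_{i-1}}(o)+\tfrac\lambda p\tilde w(R_i)\le p\,\Delta_{S_{i-1}}(s_i)+\lambda w(s_i).$$
Combining the two inequalities and summing over $i$ yields
$$(p+1)\,w(S)\ge w(O)+\tfrac\lambda p\tilde w(O)\ge\big(1+\tfrac\lambda p\big)w(O).\qquad∎$$

The factor $\frac{3-\kappa}6$ exceeds $\frac1{2+\kappa}$ for $0<\kappa<1$. For $\kappa>\frac9{19}$ it also exceeds the factor $\frac45(1-\kappa)$ obtained by applying [2] to $\tilde w$.

### C. The limit of greedy rules

Suppose that an algorithm has built $\emptyset=S_0\subset\dots\subset S_t$. The *history* of an edge $e$ is the list $(\Delta_{S_0}(e),\dots,\Delta_{S_t}(e))$.

At each step, a *marginal rule* selects the history of some feasible edge. The selection can be arbitrary or random, except that the last entry must be positive if this is possible. The rule then adds a feasible edge with that history. It either always takes the first such edge in the input order, or always takes a uniformly random one. GreedyTour and ScaledGreedy are marginal rules under either convention.

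**Theorem IV.4.** *For every $\kappa\in[0,1]$, no marginal rule guarantees an expected factor above $\frac{3-\kappa}6$ on rewards of curvature at most $\kappa$.*

We first build a reward under which good and bad edges have equal histories.

**Lemma IV.5.** *Let $p\ge2$ and $1\le\mu\le m$ be integers. Let $D_1,O_1,\dots,D_L,O_L$ be disjoint edge sets with $|O_j|=pm$. Put $O=\bigcup_jO_j$ and $E_j=\bigcup_{i\ge j}(D_i\cup O_i)$. There is a reward of curvature at most $\kappa$, depending only on the edges of $E_1$, with these properties.*

*(a) If $|A\cap E_j|<\mu$, then all edges of $E_j\setminus A$ have the same positive marginal reward at $A$.*

*(b) $w(O)\ge p\mu L$.*

*(c) If $|S\cap D_j|\le m$ for all $j$, then $w(S)\le m\big(\lambda L+\kappa\frac{pL+1}{p+1}\big)+|S\cap O|$.*

*Proof.* Let $h_1=1$, let $h_{j+1}=h_j\big(1-\frac1{p(L-j)}\big)$ for $j<L$, and let $h_{L+1}=0$. For $1\le j\le L+1$ define
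$$\Lambda_j(A)=h_j|A\cap E_j|+\sum_{i<j}h_i\big(\mu+|A\cap O_i|\big),\qquad g(A)=\min_j\Lambda_j(A).$$
The coefficient of any edge in $\Lambda_j$ is nonnegative and nonincreasing in $j$. Hence, for $j\le k$,
$$\Lambda_j(A)+\Lambda_k(A')\ge\Lambda_j(A\cap A')+\Lambda_k(A\cup A').$$
So $g$ is a reward, and $g(e)\le1$ for every edge $e$. The reward $w(A)=\lambda|A\cap E_1|+\kappa g(A)$ therefore has curvature at most $\kappa$.

For (a), note that $\Lambda_{i+1}(A)-\Lambda_i(A)\ge h_i(\mu-|A\cap E_i|)$ for every $A$. Thus, if $|A\cap E_j|<\mu$ and $e\in E_j\setminus A$, then
$$g(A+e)=\min_{i\le j}\big(\Lambda_i(A)+h_i\big).$$
This value does not depend on $e$, and it exceeds $g(A)$.

For (b), let $a_j=(p+1)\sum_{i<j}h_i+p(L+1-j)h_j$, so that $\Lambda_j(O)\ge\mu a_j$. We have $a_{j+1}-a_j=h_j+p(L-j)(h_{j+1}-h_j)$. It follows that $a_1=\dots=a_L=pL$ and $a_{L+1}=pL+h_L$, which proves (b).

The last identity also gives $\sum_ih_i\le\frac{pL+1}{p+1}$. Now (c) follows from $g\le\Lambda_{L+1}$. ∎

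*Proof of Theorem IV.4.* We use cliques with pendant edges, as Dyer and Frieze [13] do for randomized greedy matching. Fix $L$ and a small rational $\epsilon>0$. Put $d_{L+1}=0$, and choose integers $d_L<\dots<d_1$ with
$$L(2+d_{j+1})\le\tfrac\epsilon2(\epsilon^2d_j-2).$$
Let $m$ be a common multiple of $d_1,\dots,d_L$ for which $\mu=(1-\epsilon)m$ is an integer.

For each $j$, take a new set $U_j$ of $m$ vertices and divide it into cliques of size $d_j$. Let $D_j$ be the clique edges, and let $O_j$ consist of two pendant edges at each vertex of $U_j$. The set $O$ extends to a tour. Use the reward of Lemma IV.5 with $p=2$, and begin the input order with $D_1,\dots,D_L$.

Consider a step at which fewer than $\mu$ edges of $E_j$, and no edges outside $E_1$, have been chosen. At least $\epsilon m$ vertices of $U_j$ have degree below two. A clique with $u$ such vertices has at least $u(u-2)/2$ feasible edges, since each of these vertices shares a path with at most one other. By the Cauchy–Schwarz inequality, $D_j$ has at least $(\epsilon^2d_j-2)m/2$ feasible edges. By (a) they have positive marginal reward. So, by induction, the rule stays within $E_1$ until it has chosen $\mu$ edges of $E_j$.

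Until then, all feasible edges of $E_j$ have the same history, and at most $Lm(2+d_{j+1})$ of them lie outside $D_j$. Under either tie-breaking convention, each of the first $\mu$ edges chosen from $E_j$ thus lies in $D_j$ with probability at least $1-\epsilon$. The output $S$ therefore satisfies $\mathbb E|S\cap D_j|\ge(1-2\epsilon)m$.

Counting degrees in $U_j$ gives $2|S\cap D_j|+|S\cap O_j|\le2m$. Hence $|S\cap D_j|\le m$ and $\mathbb E|S\cap O_j|\le4\epsilon m$. By (b) and (c),
$$\frac{\mathbb E\,w(S)}{\mathrm{OPT}}\le\frac{\lambda+\frac\kappa3(2+\frac1L)+4\epsilon}{2(1-\epsilon)}.$$
The right side tends to $\frac{3-\kappa}6$ as $L\to\infty$ and $\epsilon\to0$. ∎

## V. 2-Matching Based Tours

### A. A tight example

The guarantee of MatchingTour combines three estimates, one for each 2-matching and one for the deleted edges. A single instance makes all three tight.

**Theorem V.1.** *For every $\kappa\in[0,1]$, the worst-case factor of MatchingTour, over coverage rewards of curvature at most $\kappa$ and all ways of breaking ties and connecting the paths, is $\frac23\max\{\frac1{2+\kappa},1-\kappa\}$. This remains true if the deleted edges are chosen to lose as little reward as possible.*

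*Proof.* The guarantee is proved in [3]. Let $r=3$, and use the reward of Section IV-A with
$$p=2,\qquad N=r^2,\qquad\sigma=\max\{1,\lambda(2+\kappa)\}.$$

Level $j$ has $N4^j$ *core* vertices, arranged in $r\times r$ arrays. The edges of $B_j$ form an $r$-cycle on each row, and $O_j$ consists of two pendant edges at each core vertex. We add a set $D_j$ that forms an $r$-cycle on each column, and one edge $t_j$ on two new vertices. Each edge of $D_j+t_j$ has a private atom of weight $\lambda(2+\kappa)4^{-j}$. All of them also share one atom of weight $\kappa(2+\kappa)4^{-j}$. The curvature remains at most $\kappa$, and $\sum_jw(t_j)\le4$.

Finally, add spare vertices, and fix a set $Z$ of disjoint $r$-cycles that covers exactly the non-core vertices and contains every $t_j$. We add enough of them that at least half of the cycles of $B\cup Z$ consist of spare vertices only.

*The greedy 2-matching.* When level $j$ is reached, $t_j$ has maximum marginal reward. Once it is chosen, the edges of $D_j$ have marginal reward at most $\sigma4^{-j}$, and the edges of later levels have at most $3\cdot4^{-j-1}$. So the algorithm can take all of $B_j$, which saturates the core of that level. Thus it can return $M_1=B\cup Z$.

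*The linear relaxation.* Give each core vertex of level $j$ the price $(1+\frac\kappa2)4^{-j}$. Every edge $e$ other than the $t_j$ has $w(e)$ at most the total price of its core endpoints, with equality on $D=\bigcup_jD_j$. Hence $M_2=D\cup Z$ maximizes $\tilde w$.

*The tour.* Whichever 2-matching is used, deleting one edge from each cycle leaves reward at most $(1-\frac1r)\sigma N(L+1)+4$. The paths can be connected so that every new edge has a spare endpoint, which adds no reward. By (2), $\mathrm{OPT}\ge(2+\kappa)NL$. As $L\to\infty$, the resulting bound on the ratio tends to $(1-\frac1r)\frac\sigma{2+\kappa}$. ∎

### B. Improving on the linear relaxation

The factor $1-\kappa_I$ for 2-matchings is not optimal. To improve it we use local search along short alternating paths, as in [8], [9]. We apply the search to a solution divided into classes, a device used for matroids in [14]. Here the classes ensure that monotonicity is needed only on 2-matchings.

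**Theorem V.2.** *Fix $\epsilon>0$. If $\kappa_I\le\kappa$ for the 2-matching system, then a 2-matching of reward at least $(1-\frac56\kappa-\epsilon)\,\mathrm{OPT}$ can be found in deterministic polynomial time.*

*Proof.* Put $\ell=\lambda\tilde w$ and $g=w-\ell$. The function $g$ is submodular and $g(\emptyset)=0$. By (1), it is monotone on 2-matchings. Let $k=\lceil2/\epsilon\rceil$ and $W=\max_ew(e)\le\mathrm{OPT}$. We may assume $W>0$.

The algorithm maintains a 2-matching $M$, initially empty, which is partitioned into colour classes $A_1,A_2,A_3$. Its potential is
$$\Phi=g(A_1)+g(A_2)+g(A_3)+6\,\ell(M).$$
A *move* deletes at most $2k+1$ edges and then inserts at most $2k$ coloured edges, so that the result is a 2-matching. The algorithm makes moves while one exists that raises $\Phi$ by more than $\epsilon W/n$. Since $\Phi\le9nW$, it runs in polynomial time.

Let $M$ be the final solution and let $O^*$ be optimal. Treat a common edge as two copies, one in each set. At each vertex, *link* the incident edges of $M$ and of $O^*$ in as many disjoint pairs as possible, always linking the two copies of a common edge. Inserting any subset of $O^*$ into $M$, after deleting the edges linked to it, gives a 2-matching.

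Every edge has at most two links, so the links form paths and cycles. In each component with more than $k$ edges of $O^*$, number those edges consecutively. The residues modulo $k$ define $k$ disjoint subsets of $O^*$. By submodularity, discarding one of them leaves a set $O$ with $w(O)\ge(1-\frac1k)\mathrm{OPT}$.

The remaining components partition $O$ into sets $P_b$ and $M$ into sets $Q_b$. There are at most $2n$ components, and replacing $Q_b$ by $P_b$ is a move.

Give each edge of $O$ a colour that none of its linked edges has. This is possible because there are three colours. Let $O^j$ and $P_b^j$ be the parts of $O$ and $P_b$ of colour $j$. Then $A_j$ and $O^j$ are disjoint, and their union is a 2-matching. By submodularity,
$$g\big((A_j\setminus Q_b)\cup P_b^j\big)-g(A_j)\ge\big[g(A_j\cup P_b^j)-g(A_j)\big]-\big[g(A_j)-g(A_j\setminus Q_b)\big].$$
Summed over $b$, the first brackets give at least $g(A_j\cup O^j)-g(A_j)\ge g(O^j)-g(A_j)$. The second brackets give at most $g(A_j)$.

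No move gains more than $\epsilon W/n$. Using $\sum_jg(O^j)\ge g(O)$ and $g(A_j)\le g(M)$, we obtain
$$2\epsilon W\ge g(O)-6g(M)+6\ell(O)-6\ell(M)\ge(6-5\kappa)\,w(O)-6\,w(M).$$
Together with the bound on $w(O)$, this proves the theorem. ∎

## VI. A Lower Bound for All Algorithms

By Theorem IV.3, every matroid admits the factor $1-\kappa_I/2$. We now show that 2-matchings and tours do not.

**Theorem VI.1.** *For every $\kappa\in(0,\frac12)$ there are $\delta,c>0$ with the following property. Let $\kappa'\in(0,\kappa]$ and let $n$ be sufficiently large. Consider a randomized algorithm that makes at most $e^{cn}$ oracle calls, on arbitrary edge sets, and returns a 2-matching. Then there is a reward with $\kappa_I\le\kappa'$ for the 2-matching system on which the algorithm's expected reward is less than $1-(\frac12+\delta)\kappa'$ times that of the best tour.*

Every subset of a tour is a 2-matching, so the theorem applies to both problems.

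### A. The construction

We hide a random tour $T$. Following Nemhauser and Wolsey [15], we let the first few edges taken from $T$ behave like ordinary edges. Counting edges inside and outside $T$ only describes a cardinality constraint, so the construction needs a further ingredient.

That ingredient comes from the degrees. In a nearly perfect 2-matching that uses most of $T$, the other edges must end at vertices that are adjacent along $T$. A set chosen without knowledge of $T$ shows no such correlation. We alter the reward on correlated sets only. The curvature condition then allows a lower reward on all the sets that the algorithm can find.

Fix a smooth function $\beta:\mathbb R\to[0,1]$ that vanishes outside $I=[0.1,0.15]$ and has integral $\bar\beta>0$. Fix a smooth nondecreasing function $\zeta$ that equals 0 on $(-\infty,0.01]$ and 1 on $[0.02,\infty)$. The constants in $O(\cdot)$, and a constant $K$ chosen below, depend only on $\kappa,\beta,\zeta$. We take $\eta>0$ sufficiently small in terms of these, put $\epsilon=\eta\bar\beta/6$, and then take $n$ large.

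Define
$$q(b)=\int_0^b\frac{t\,\beta'(t)}{(1-t)^2}\,dt,\qquad h(b)=\lambda+(1-b)\big(\kappa+\eta\,q(b)\big),$$
$$\varphi(b)=\int_0^bh(t)\,dt,\qquad F(a,b)=\varphi(b)+a\,h(b),$$
where the first integrand is zero outside $I$. On $[0,1]\times[0,2]$, the function $F$ and its derivatives up to order two are within $O(\eta)$ of those of $a+b-\kappa(ab+b^2/2)$. Differentiation gives
$$h(b)+(1-b)h'(b)=\lambda+\eta\,b\,\beta'(b).\tag3$$
Integrating by parts twice gives
$$\varphi(1)=1-\frac\kappa2+\frac\eta2\int_0^1b\,\beta'(b)\,db=1-\frac{\kappa+\eta\bar\beta}2.\tag4$$

For a tour $T$ and a set $S$ with $|S|\le2n$, put
$$x=\frac{|S\cap T|}n,\quad y=\frac{|S\setminus T|}n,\quad a=\frac{(|S\cap T|-\lfloor\epsilon n\rfloor)^+}n,\quad b=x+y-a.$$
Thus $y\le b\le y+\epsilon$. Let $d_v=\min\{2,\deg_{S\setminus T}(v)\}$, and measure the correlation along $T$ by
$$z=\frac1n\sum_{uv\in T}d_ud_v-\Big(\frac1n\sum_vd_v\Big)^2.$$
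Adding an edge changes each of $x,y,z$ by $O(1/n)$. Finally, let
$$X(S)=\sum_{v\in V}\sum_{i=2}^4(\deg_S(v)-i)^+.$$
This function is supermodular, does not depend on $T$, and vanishes on 2-matchings. Define
$$f_T(S)=\underbrace{nF(a,b)}_{U(S)}\;\underbrace{-\;\eta n(1-x)\beta(y)\zeta(z)}_{P(S)}\;-\;K\eta X(S).$$
Let $\hat f_T(S)=\min\{f_T(S),n\}$ if $|S|\le2n$, and $\hat f_T(S)=n$ otherwise.

### B. Submodularity and curvature

**Lemma VI.2.** *The function $\hat f_T$ is a reward with singleton values at most 1. It equals $f_T$ on 2-matchings.*

*Proof.* Let $|S|\le2n-2$ and let $e,e'\notin S$ be distinct. For a set function $f$, write
$$\partial f=f(S+e+e')-f(S+e)-f(S+e')+f(S).$$
We first show that $\partial f_T\le0$. We always have $\partial X\ge0$.

*Case 1: both edges are in $T$.* Then $y$ and $z$ do not change, so $\partial P=0$. If both additions raise $a$, then $\partial U=0$. If both raise $b$, then $\partial U\le0$, because $F_{bb}<0$. Otherwise the two successive increments of $U$ are $n(\varphi(b+\frac1n)-\varphi(b))$ and $h(b+\frac1n)$. Since $h$ is decreasing, $\partial U\le0$ again.

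*Case 2: some edge is outside $T$.* That edge raises $b$, whether or not the other edge is present. So $n\,\partial U$ is an average of $F_{ab}$ or of $F_{bb}$, and
$$\partial U\le-\frac\kappa{2n}.$$
Let $\Psi=(1-x)\beta(y)\zeta(z)$. Since $\partial x=\partial y=0$, Taylor's theorem gives
$$\partial P=-\eta n\,\Psi_z\,\partial z+O(\eta/n),\qquad0\le\Psi_z=O(1).$$

Call the pair *critical* if both edges are outside $T$ and share a vertex $v$ with $\deg_{S\setminus T}(v)=1$. If the pair is not critical, the two edges change the vector $d$ additively, by nonnegative vectors $\xi,\xi'$ of sum at most two each. Then
$$\partial z=\frac1n\sum_{uv\in T}(\xi_u\xi'_v+\xi'_u\xi_v)-\frac{2\|\xi\|_1\|\xi'\|_1}{n^2}\ge-\frac8{n^2}.$$
Hence $\partial P\le O(\eta/n)$, which $\partial U$ outweighs for small $\eta$.

If the pair is critical, we still have $\partial P=O(\eta)$, and we choose $K$ so that $\partial P\le K\eta$. Here $\deg_S(v)\in\{1,2,3\}$, so $\partial X\ge1$. Thus $\partial f_T\le0$ in all cases.

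Adding an edge changes $P-K\eta X$ by $O(\eta)$. So at a set of size $j<2n$, every marginal of $f_T$ is at least $1-\kappa(j+1)/n-O(\eta)$. This is positive, because $\kappa<\frac12$. Summing these bounds from $f_T(\emptyset)=0$ shows that
$$f_T(S)\ge(2-2\kappa-O(\eta))\,n-O(1)>n\qquad\text{for }2n-2\le|S|\le2n.$$

Truncating a monotone submodular function preserves both properties, so $\partial\hat f_T\le0$ when $|S|\le2n-2$. For larger $S$, all four values equal $n$. Hence $\hat f_T$ is a reward.

Each singleton has value $n\varphi(1/n)\le1$. By submodularity, $f_T(S)\le|S|\le n$ on 2-matchings, so the truncation does not affect them. ∎

**Lemma VI.3.** *If $S$ is a 2-matching and $s=1-|S|/n$, then $z\ge y-s-4y^2$.*

*Proof.* The set $T\setminus S$ has $(y+s)n$ edges. A vertex with $d_v=0$ meets exactly $2-\deg_S(v)$ of them, and $\sum_v(2-\deg_S(v))=2sn$. So at least $(y-s)n$ edges $uv\in T$ have $d_ud_v\ge1$. Also $\sum_vd_v=2yn$. ∎

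**Lemma VI.4.** *If $e\notin S$ and $S+e$ is a 2-matching, then $f_T(S+e)-f_T(S)\ge\lambda-\epsilon$.*

*Proof.* Here $X=0$, and $s=1-x-y=1-a-b\ge0$.

If $e\in T$, then $P$ does not decrease. The increment of $U$ is $h(b)+O(1/n)$, and $h(b)\ge\lambda$ because $b\le1$.

Now let $e\notin T$. By (3) and $h'\le-\kappa/2$, the increment of $U$ is
$$h(b)+a\,h'(b)+O(1/n)\ge\lambda+\eta\,b\,\beta'(b)+\frac{\kappa s}2-O(1/n).\tag5$$
If $s>0.02$, the term $\kappa s/2$ outweighs both $\eta b\beta'(b)$ and the increment of $P$, each of which is $O(\eta)$.

Suppose that $s\le0.02$. We claim that the increment of $P$ is
$$-\eta(1-x)\beta'(y)+O(1/n).\tag6$$
If $y$ is farther than $1/n$ from $I$, both the increment and $\beta'(y)$ are zero. Otherwise, since $t-4t^2\ge0.06$ on $I$, Lemma VI.3 gives $z\ge0.03$. Then $\zeta(z)=1$ at both $S$ and $S+e$, and (6) follows.

Since $1-x=y+s$ and $|b-y|\le\epsilon$, we have $b\beta'(b)-(1-x)\beta'(y)=O(\epsilon+s)$. Adding (5) and (6), the marginal is at least
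$$\lambda+s\big(\tfrac\kappa2-O(\eta)\big)-O(\eta\epsilon)-O(1/n)\ge\lambda-\epsilon.\qquad∎$$

### C. Hiding the tour

Let $f_0(S)=n\varphi(|S|/n)-K\eta X(S)$, and obtain $\hat f_0$ by the same truncation as before. This function does not depend on $T$.

**Lemma VI.5.** *There is a $c>0$ such that, for large $n$, every fixed $S\subseteq E$ and a uniformly random tour $T$, we have $\Pr[\hat f_T(S)\ne\hat f_0(S)]\le e^{-2cn}$.*

*Proof.* We may assume $|S|\le2n$. The two values agree if $|S\cap T|\le\lfloor\epsilon n\rfloor$ and $z\le0.01$.

We have $\mathbb E|S\cap T|=O(1)$. Let $z'$ be defined like $z$, but with the fixed numbers $\min\{2,\deg_S(v)\}$ in place of $d_v$. Then $n|z-z'|=O(|S\cap T|)$. Each edge of $T$ joins a uniformly random pair of distinct vertices, so $\mathbb Ez'=O(1/n)$. Therefore $\mathbb E[nz]=O(1)$.

Generate $T$ from a random permutation. A transposition replaces at most four edges of $T$, so it changes both $|S\cap T|$ and $nz$ by $O(1)$. The claim follows by applying Lemma II.1 to each. ∎

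*Proof of Theorem VI.1.* Put $\theta=\kappa'/(\kappa+\epsilon)$, and define
$$w_T(S)=(1-\theta)|S|+\theta\hat f_T(S),\qquad w_0(S)=(1-\theta)|S|+\theta\hat f_0(S).$$
By Lemmas VI.2 and VI.4, $w_T$ is a reward with singleton values at most 1. Its marginals within 2-matchings are at least $1-\theta(\kappa+\epsilon)=1-\kappa'$. So $\kappa_I\le\kappa'$.

At $S=T$ we have $y=0$, $a+b=1$ and $b\le\epsilon<0.1$. Since $q$ vanishes on $[0,0.1]$, this gives $w_T(T)\ge(1-\theta\epsilon)n$. On the other hand, (4) shows that every 2-matching $S$ satisfies
$$w_0(S)\le\big(1-\theta(\tfrac\kappa2+3\epsilon)\big)n.$$

Fix the algorithm's random choices and run it against $w_0$, allowing at most $e^{cn}$ calls. The sets it queries and its output do not depend on $T$. By Lemma VI.5 and a union bound, $w_T$ agrees with $w_0$ on all of them with probability $1-o(1)$. In that event the run against $w_T$ is the same. In any event the output has reward at most $n$.

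Averaging over the random choices, there is a tour $T$ for which the expected reward, divided by $w_T(T)$, is at most
$$\frac{1-\theta(\frac\kappa2+3\epsilon)+o(1)}{1-\theta\epsilon}\le1-\theta\big(\tfrac\kappa2+2\epsilon\big)+o(1)=1-\Big(\frac12+\frac{3\epsilon}{2(\kappa+\epsilon)}\Big)\kappa'+o(1).$$
Take $\delta=\epsilon/(\kappa+\epsilon)$. ∎

## VII. Extension to Directed Graphs

In a complete directed graph, 2-matchings are replaced by arc sets whose in-degrees and out-degrees are at most one. The guarantees of [3] become $\frac1{3+\kappa}$ and $\frac12\max\{\frac1{2+\kappa},1-\kappa\}$.

### A. Greedy tours

Consider a gadget on four vertices, with one *bait* arc $(u,v)$ and the path $a\to v\to u\to b$. Choosing the bait makes all three arcs of the path infeasible.

In Section IV-A take $p=3$ and $N=\sigma=1$. Make each arc of $B_j$ the bait of its own gadget, whose path lies in $O_j$. The proof of Theorem IV.1 then shows that $\frac1{3+\kappa}$ is tight under worst-case tie-breaking.

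By Theorem IV.3 with $p=3$, ScaledGreedy improves this factor to $\frac{4-\kappa}{12}$. This is optimal among marginal rules that break ties by input order. To see this, apply Lemma IV.5 with $p=3$ and $m=\mu=1$, letting $D_j$ and $O_j$ be the bait and the path of the $j$th gadget. List the baits first, in order. By (a), the rule chooses them one after another. By (b) and (c), its factor is at most $\frac\lambda3+\frac\kappa4+O(1/L)$. We make no claim about random tie-breaking in the directed case.

### B. Tours using matchings

The proof of Theorem V.1 applies with $r=2$, using one incoming and one outgoing pendant arc at each core vertex. So the second directed guarantee is tight in the same sense.

Theorem V.2 holds when, at each vertex, incoming arcs are linked to incoming arcs and outgoing arcs to outgoing arcs. Theorem VI.1 holds with the same proof, taking $T$ to be a random directed tour and letting degrees count arcs in both directions.

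## VIII. Conclusions and Future Directions

We showed that the guarantees of Jawaid and Smith are exact for their algorithms. On undirected graphs, greedy rules based on marginal rewards can be improved to $\frac{3-\kappa}6$ and no further. Under the independence system curvature, the linear relaxation for 2-matchings can be beaten. For $0<\kappa_I<\frac12$, however, neither 2-matchings nor tours reach the factor $1-\kappa_I/2$ with subexponentially many oracle calls.

Two questions remain. The first is to find the best coefficient of $\kappa_I$ for 2-matchings, which for small $\kappa_I$ lies between $\frac12+\delta$ and $\frac56$. The second is whether tours are harder to approximate than $1-1/e$ when curvature is unrestricted. Our lower bound does not address this, since it relies on the curvature condition being imposed on feasible sets only.

## References

[1] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for finding a maximum weight Hamiltonian circuit," *Operations Research*, vol. 27, 1979.

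[2] S. Dudycz, J. Marcinkowski, K. Paluch, and B. Rybicki, "A 4/5-approximation algorithm for the maximum traveling salesman problem," arXiv:1512.09236.

[3] S. T. Jawaid and S. L. Smith, "The maximum traveling salesman problem with submodular rewards," arXiv:1209.3759, 2012. Journal version: "Informative path planning as a maximum traveling salesman problem with submodular rewards," *Discrete Applied Mathematics*, 2015.

[4] M. Conforti and G. Cornuéjols, "Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado–Edmonds theorem," *Discrete Applied Mathematics*, vol. 7, 1984.

[5] M. Sviridenko, J. Vondrák, and J. Ward, "Optimal approximation for submodular and supermodular optimization with bounded curvature," *Mathematics of Operations Research*, vol. 42, 2017.

[6] J. Vondrák, "Submodularity and curvature: The optimal algorithm," *RIMS Kôkyûroku Bessatsu*, vol. B23, 2010.

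[7] Y. Liu, E. K. P. Chong, and A. Pezeshki, "Improved bounds for the greedy strategy in optimization problems with curvature," arXiv:1705.04195.

[8] J. Lee, M. Sviridenko, and J. Vondrák, "Submodular maximization over multiple matroids via generalized exchange properties," *Mathematics of Operations Research*, vol. 35, 2010.

[9] M. Feldman, J. Naor, R. Schwartz, and J. Ward, "Improved approximations for $k$-exchange systems," in *European Symposium on Algorithms*, 2011.

[10] J. Mestre, "Greedy in approximation algorithms," in *European Symposium on Algorithms*, 2006.

[11] B. Maurey, "Construction de suites symétriques," *Comptes Rendus de l'Académie des Sciences de Paris*, vol. 288, 1979.

[12] S. M. Nikolakaki, A. Ene, and E. Terzi, "An efficient framework for balancing submodularity and cost," in *ACM SIGKDD Conference on Knowledge Discovery and Data Mining*, 2021.

[13] M. Dyer and A. Frieze, "Randomized greedy matching," *Random Structures & Algorithms*, vol. 2, 1991.

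[14] N. Buchbinder and M. Feldman, "Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint," in *IEEE Symposium on Foundations of Computer Science*, 2024.

[15] G. L. Nemhauser and L. A. Wolsey, "Best algorithms for approximating the maximum of a submodular set function," *Mathematics of Operations Research*, vol. 3, 1978.
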